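\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbf E}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\cH}{\mathcal H}
\newcommand{\src}{\mathsf s}
\newcommand{\snk}{\mathsf t}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{\bf Agnostic Learning of Majorities by\\ Threshold Functions of Polynomial Degree is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that there is a constant $\delta>0$ for which the following two cases are NP-hard to distinguish, given a circuit that samples labeled examples from $\bits^n$. In the first, the majority of some subset of the variables is correct with probability $1-n^{-\delta}$. In the second, no function of $n^\delta$ polynomial threshold functions of degree $n^\delta$ is correct with probability $1/2+n^{-\delta}$. Thus noisy majorities cannot be weakly learned with such hypotheses in polynomial time unless $\NP=\RP$, or in time $2^{n^\delta}$ under the randomized Exponential Time Hypothesis. The strongest published NP-hardness result of this type, due to Bhattacharyya, Ghoshal and Saket, is for constant degree, constant noise and advantage, and real-valued examples.

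Our main tool is a \emph{stability principle}: with high probability, a polynomial map evaluated at a sum of many i.i.d.\ vectors changes by a small fraction of \emph{its own value} when one summand is resampled. The number of summands needed is polynomial in the degree. We derive it from the Gotsman--Linial sensitivity bound proved in a 2026 preprint of OpenAI. The principle gives the soundness of our test, and it also transfers lower bounds from integer examples to the hypercube. The PCP theorem is not used.
\end{abstract}

\section{Introduction}

A polynomial threshold function (PTF) of degree $d$ classifies a point by the sign of a real polynomial of degree at most $d$. PTFs are the output of support vector machines with polynomial kernels and of the polynomial regression algorithm of Kalai, Klivans, Mansour and Servedio~\cite{KKMS}. Regression is the main general tool in \emph{agnostic} learning~\cite{KSS}, where the labels are arbitrary and the learner must compete with the best function in a target class. Its distribution-free guarantees require a degree that is a power of the dimension. For example, it learns monomials over $\bits^n$ with degree about $\sqrt n$.

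NP-hardness results have not come close to this range. Feldman, Guruswami, Raghavendra and Wu~\cite{FGRW} showed that noisy monomials are hard to weakly learn with hypotheses of degree one, and they noted the contrast with the hypotheses of~\cite{KKMS}. Later work on noisy halfspaces reached every constant degree, with examples in $\R^n$~\cite{BGS}.

We prove hardness at polynomial degree, on the hypercube, for a very simple class of halfspaces. A \emph{majority} is a function that outputs the majority of the bits $(x_i)_{i\in S}$, for a set $S\subseteq[n]$ of odd size. Let $\cH(d)$ be the class of all Boolean functions of at most $d$ PTFs, each of degree at most $d$. The coefficients and the combining function are unrestricted. The \emph{agreement} of $h$ with a distribution of examples $(x,b)$ is $\Pr[h(x)=b]$.

\begin{theorem}\label{thm:main}
There is a constant $\delta>0$ such that, given a circuit that samples a distribution on $\bits^n\times\bits$, it is $\NP$-hard to distinguish the following cases:
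\begin{itemize}\itemsep=0ex
\item some majority has agreement at least $1-n^{-\delta}$;
\item every function in $\cH(n^\delta)$ has agreement at most $\frac12+\frac12n^{-\delta}$.
\end{itemize}
\end{theorem}

The degree, the number of PTFs, the inverse noise rate and the inverse advantage are all polynomial at once. A sampler is the appropriate input here, because any labeling of an explicit list of $m$ distinct points of the hypercube can be fitted in degree $\log_2 m$.

Say that an algorithm \emph{weakly learns by} a class $\cH$ if it always outputs a circuit computing a member of $\cH$ and, on every distribution satisfying the promise under discussion, its output has agreement at least $\frac12+n^{-\delta}$ with probability at least $2/3$.

\begin{corollary}\label{cor:learn}
Suppose an algorithm weakly learns by $\cH(n^\delta)$ whenever some majority has agreement at least $1-n^{-\delta}$. If it runs in polynomial time, then $\NP=\RP$. If it runs in time $2^{n^\delta}$, then the randomized Exponential Time Hypothesis is false.

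For every fixed $D$, the same holds if the hypotheses are linear threshold functions of depth-$D$ AND/OR/NOT circuits of total size at most $2^{n^{\delta/(3D)}}$.
\end{corollary}

The second part covers weighted votes of decision trees, as well as PTFs of any degree that have polynomially many monomials in the $0/1$ variables. Since the noise rate is polynomially small, we also get a result with no noise at all.

\begin{corollary}\label{cor:pac}
Assume $\NP\ne\RP$ and fix $r\ge1$. No polynomial-time algorithm that draws at most $n^{\delta r}$ examples weakly learns noiseless intersections of $r$ majorities by $\cH(n^\delta)$. In particular, if $r(n)\to\infty$, no polynomial-time algorithm does so for intersections of $r(n)$ majorities.
\end{corollary}

For comparison, $O(rn)$ examples suffice for constant error if time is unlimited. For fixed $r$, this class is learnable by PTFs in time $n^{O(\log n)}$~\cite{KOS}.

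Our results have three limitations. The targets are majorities and not monomials, so Theorem~\ref{thm:main} does not contain the theorem of~\cite{FGRW}, and we leave monomials at polynomial degree open. The constant $\delta$ is small, and we do not optimize it. Finally, all three results use a sensitivity bound from the preprint~\cite{OAI}, stated below as Theorem~\ref{thm:gl}.

\subsection*{Previous work}

Weak agnostic learning of halfspaces by halfspaces was shown to be NP-hard by Feldman, Gopalan, Khot and Ponnuswami~\cite{FGKP} over $\R^n$, and by Guruswami and Raghavendra~\cite{GR} over the hypercube. The target was reduced to a monomial in~\cite{FGRW}. Ghoshal and Saket~\cite{GS} extended that result to functions of constantly many halfspaces and asked about PTFs.

For halfspace targets over $\R^n$, Diakonikolas, O'Donnell, Servedio and Wu~\cite{DOSW} handled hypotheses of degree two. Bhattacharyya, Ghoshal and Saket~\cite{BGS} handled any function of constantly many PTFs of constant degree, with constant noise and advantage. This is the closest earlier result, and we take from it the design of a small signal buried under large, sparse noise. For noiseless intersections of two halfspaces, Khot and Saket~\cite{KS} ruled out functions of constantly many halfspaces.

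Hardness for \emph{arbitrary} hypotheses is known under stronger assumptions: the hardness of refuting random XOR formulas~\cite{Dan}, or the hardness of lattice problems~\cite{Tie}. Applebaum, Barak and Xiao~\cite{ABX} gave evidence that such results will be difficult to base on NP-hardness, so some restriction on the hypotheses is to be expected in Theorem~\ref{thm:main}.

Our stability principle is a discrete counterpart of Kane's inequalities comparing a Gaussian polynomial with its derivatives at a random point~\cite{Kane}. Our examples can be viewed as noisy shares of the label in the Benaloh--Rudich secret sharing scheme for undirected connectivity (see~\cite{Bei}). The use of secret sharing to prove NP-hardness of learning is due to Hirahara~\cite{Hir}.

\paragraph{Organization of the paper:}
Section~\ref{sec:overview} outlines the proof and Section~\ref{sec:prelim} states the analytic tools. Section~\ref{sec:test} constructs a test with integer examples. Section~\ref{sec:cube} moves it to the hypercube and proves the results above. The appendices prove the stability principle and the hardness of the problem we reduce from.

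\paragraph{Notation:}
Let $\pos(t)$ be $1$ if $t\ge0$ and $0$ otherwise, so that a PTF has the form $\pos(p(x))$. Norms of vectors are Euclidean. We put $\dir(v)=v/\|v\|$ for $v\ne0$, and $\dir(0)=0$. A \emph{polynomial map of degree $d$} is a finite tuple of real polynomials of degree at most $d$. We write $\Delta_hF(x)=F(x+h)-F(x)$. All random summands have finite support.

\section{Proof Overview}\label{sec:overview}

We reduce from the following path problem.

\begin{definition}
An instance of \textsc{Label Path} is an undirected graph $G=(V,E)$ with distinct terminals $\src,\snk$, in which each vertex carries a set of \emph{labels}. A path \emph{uses} all labels carried by its vertices.
\end{definition}

\begin{theorem}\label{thm:path}
Given a graph $\Gamma$ and an integer $g\ge2$, one can construct in time polynomial in $|\Gamma|$ and $g$ an instance of \textsc{Label Path} and an integer $k\ge1$ with the following properties. If $\Gamma$ is $4$-colorable, some $\src$--$\snk$ path uses at most $k$ labels. Otherwise every $\src$--$\snk$ path uses more than $gk$ labels.
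\end{theorem}

The proof is in Appendix~\ref{app:path}. What matters is that the running time is polynomial in the gap $g$.

\subsection{Hardness with integer examples}

An example has one coordinate for each arc of $G$. We write down the differences of a random potential on the vertices, chosen so that they add up to the class $b$ along every $\src$--$\snk$ path. We then select a few labels at random and add large noise to the arcs that touch them. A path with few labels probably avoids the noise, and its sum reveals $b$. A path with many labels probably does not.

The difficulty is to show that a polynomial $P$ of large degree cannot do better than a path. The usual tools, such as regularity lemmas, invariance principles and the Carbery--Wright inequality, compare $P$ with its norm. This loses a factor exponential in the degree. We instead compare $P$ with its value at the example itself.

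The noise is a sum of many independent rounds. By the stability principle, one more round rarely doubles $|P|$, even though a round is a very long step. Markov's inequality for polynomials then shows that the derivative of $P$ along a fresh round is tiny compared with $|P|$. The gradient is a \emph{linear} form, and it is independent of the fresh round. The analysis of linear forms therefore applies to it, and shows that the derivative in the direction of the signal is small as well. So changing $b$ rarely changes the sign of $P$.

\subsection{Extending to the hypercube}

The integers in this test are polynomially bounded, so we can encode each one as the number of ones in a block of bits. A polynomial in the bits can also see \emph{where} the ones are. We make this information useless by placing a large, fixed number of additional ones at random in every block. The stability principle, now for vector-valued maps, shows that the polynomial keeps its sign under \emph{all} rearrangements of the ones within a small random pool of positions. Averaging over these rearrangements gives a polynomial in the integers, with no increase in degree.

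\section{Preliminaries}\label{sec:prelim}

\subsection{Sensitivity}

The average sensitivity of a function $f$ on $\{-1,1\}^m$ is $\sum_i\Pr[f(\sigma)\ne f(\sigma^{\oplus i})]$, where $\sigma$ is uniform and $\sigma^{\oplus i}$ is $\sigma$ with coordinate $i$ negated. The following is the asymptotic form of a conjecture of Gotsman and Linial.

\begin{theorem}[\cite{OAI}]\label{thm:gl}
If $p$ has degree at most $d$, where $d\ge1$, then $\pos(p)$ has average sensitivity at most $8d\sqrt m$ on $\{-1,1\}^m$.
\end{theorem}

It is stated in~\cite{OAI} for $d\le m$, and it is trivial for $d>m$. We use it through a standard grouping argument, which goes back to Peres, and through random hyperplane rounding. To \emph{resample} a summand is to replace it by an independent copy.

\begin{lemma}\label{lem:sign}
Let $S$ be a sum of $K$ i.i.d.\ random vectors.
\begin{enumerate}\itemsep=0ex
\item[(a)] If $S'$ is obtained by resampling $k\le K$ fixed summands and $p$ has degree at most $d$, then
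$\Pr[\pos(p(S))\ne\pos(p(S'))]\le 8d/\sqrt{\lfloor K/k\rfloor}$.
\item[(b)] If $S'$ is obtained by resampling one summand and $F$ is a polynomial map of degree $d$, then
$\E\|\dir F(S)-\dir F(S')\|\le 8\pi d/\sqrt K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Form $m=\lfloor K/k\rfloor$ disjoint groups of $k$ summands and condition on the remaining summands. Draw two copies of each group sum, and let a uniform $\sigma\in\{-1,1\}^m$ choose between them. Given the copies, the total is an affine function of $\sigma$, so Theorem~\ref{thm:gl} applies. Negating $\sigma_i$ resamples group $i$. By symmetry, $m$ times the probability in question is at most $8d\sqrt m$.

(b) For a standard Gaussian vector $\xi$ and any $v,v'$,
\[
\|\dir(v)-\dir(v')\|\le\pi\,\Pr\big[\pos\ip{\xi,v}\ne\pos\ip{\xi,v'}\big].
\]
Indeed, the right side is the angle between $v$ and $v'$ if both are nonzero, and it is $\pi/2$ if exactly one is zero. Apply (a) to $\ip{\xi,F}$ and average over $\xi$.
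\end{proof}

\subsection{Stability Principle}

Lemma~\ref{lem:sign} controls the direction of $F$. The next theorem, proved in Appendix~\ref{app:stab}, also controls its length. It makes no assumption on the coefficients of $F$, the dimensions, or the law of the summands.

\begin{theorem}[Stability Principle]\label{thm:stab}
There is an absolute constant $C$ such that the following holds for $d\ge1$ and $0<\eta<1$, with $K_0(d,\eta)=\lceil 2d/\eta\rceil^{C}$. Let $S$ be a sum of at least $K_0(d,\eta)$ i.i.d.\ random vectors, and obtain $S'$ by resampling one summand. Then every polynomial map $F$ of degree $d$ satisfies
\[
\Pr\big[\,\|F(S')-F(S)\|>\eta\,\|F(S)\|\,\big]\le\eta .
\]
\end{theorem}

Translation preserves degree, so Lemma~\ref{lem:sign} and Theorem~\ref{thm:stab} remain true when a fixed vector is added to $S$ and $S'$.

\subsection{Polynomials on a Grid}

The following fact is standard; see~\cite{NS}.

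\begin{lemma}\label{lem:grid}
Let $q$ be a univariate polynomial of degree at most $d$, and let $J\ge2d^2$ be an integer. If $|q(j)|\le B$ for $j=0,\dots,J$, then $|q|\le2B$ and $|q'|\le2B$ on $[0,J]$.
\end{lemma}

\begin{proof}
Let $B_0$ and $B_1$ be the maxima of $|q|$ and $|q'|$ on $[0,J]$. Every point is within $1/2$ of an integer, so $B_0\le B+B_1/2$. Markov's inequality for polynomials gives $B_1\le 2d^2B_0/J\le B_0$. Hence $B_1\le B_0\le2B$.
\end{proof}

\section{Construction of the Integer Test}\label{sec:test}

Fix a graph $\Gamma$, an integer $d\ge1$, and $\eps\le1/2$ with $1/\eps$ an integer. Let $J+1$ be the least power of two exceeding $2d^2$, and set
\[
\eta_1=\frac{\eps}{8(J+1)^3},\qquad m=K_0(d,\eta_1),\qquad g=\frac{2m}{\eps}.
\]
Let $G=(V,E)$ and $k$ be given by Theorem~\ref{thm:path}. Replace each edge by two opposite arcs. Let $N$ be the number of arcs, and put $L=N+|V|$ and $M=32L$.

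For $W\subseteq V$, let $\partial W\in\{-1,0,1\}^N$ have entry $\mathbf 1[v\in W]-\mathbf 1[v'\in W]$ at the arc $(v,v')$. The \emph{signal} is $u=\partial\{\src\}$.

\subsection{One Round of Noise}

Let $\rho$ be a power of $1/2$ with $1/(gk)\le\rho\le2/(gk)$. The distribution $\mathcal Z$ on $\{-1,0,1,2\}^N$ is sampled as follows.
\begin{enumerate}\itemsep=0ex
\item Select each label independently with probability $\rho$. \emph{Mark} an arc if one of its endpoints carries a selected label.
\item Let $\xi_a$ be an independent fair bit for each marked arc $a$, and let $\xi_a=0$ for the other arcs.
\item Choose $W\subseteq V\setminus\{\src,\snk\}$ uniformly, and output $z=\partial W+\xi$.
\end{enumerate}

\begin{lemma}\label{lem:linear}
If $\Gamma$ is not $4$-colorable, then for every $w\in\R^N$,
\[
\Pr_{z\sim\mathcal Z}\Big[\,|\ip{w,z}|\ge\frac{|\ip{w,u}|}{2L}\,\Big]\ge\frac14 .
\]
\end{lemma}

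\begin{proof}
Let $\beta=|\ip{w,u}|/L$; we may assume $\beta>0$. Call a nonterminal vertex $v$ \emph{heavy} if $|\ip{w,\partial\{v\}}|\ge\beta$. Call an edge \emph{heavy} if one of its arcs $a$ has $|w_a|\ge\beta$.

We claim that some vertex is heavy or some $\src$--$\snk$ path consists of heavy edges. If not, let $R$ be the set of vertices reachable from $\src$ along heavy edges. Then $\snk\notin R$, and $\partial R$ is supported on arcs with $|w_a|<\beta$. Since $u=\partial R-\sum_{v\in R\setminus\{\src\}}\partial\{v\}$, we get $|\ip{w,u}|<L\beta$, a contradiction.

An $\src$--$\snk$ path uses more than $gk$ labels, so with probability at least $1-1/e>1/2$ both arcs of one of its edges are marked. Given the selected labels, $\ip{w,z}$ is a linear combination of independent fair bits. In either case of the claim, with probability at least $1/2$ one of its coefficients has absolute value at least $\beta$. For every setting of the other bits, at least one value of that bit gives $|\ip{w,z}|\ge\beta/2$.
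\end{proof}

\subsection{The Test}

The test produces a negative and a positive example together.

\begin{center}
\fbox{\parbox{5.8in}{
\begin{enumerate}\itemsep=0ex
\item Independently for $i=1,\dots,m$, draw $z_i\sim\mathcal Z$ and a uniform $j_i\in\{0,\dots,J\}$.
\item Put $\nu=\sum_{i=1}^m Mj_iz_i$.
\item Output $y^0=\nu$ and $y^1=\nu+u$.
\end{enumerate}}}
\end{center}

All coordinates are integers of absolute value at most $Y=2mMJ+1$.

\begin{theorem}[completeness]\label{thm:comp}
If $\Gamma$ is $4$-colorable, there is a nonempty set $\Pi$ of arcs such that $\sum_{a\in\Pi}y^1_a\ge1$ always, and $\sum_{a\in\Pi}y^0_a=0$ with probability at least $1-\eps$.
\end{theorem}

\begin{theorem}[soundness]\label{thm:sound}
If $\Gamma$ is not $4$-colorable, then every polynomial $P$ of degree at most $d$ on $\R^N$ satisfies $\Pr[\pos(P(y^0))\ne\pos(P(y^1))]\le\eps/2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
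Let $\Pi$ be a simple path that uses at most $k$ labels, directed from $\src$ to $\snk$. The sum of $\partial W$ over $\Pi$ telescopes to $\mathbf 1[\src\in W]-\mathbf 1[\snk\in W]$. So $u$ has sum $1$, and $z\sim\mathcal Z$ has sum $\sum_{a\in\Pi}\xi_a\ge0$. The latter is nonzero with probability at most $k\rho\le2/g$. A union bound over the rounds gives $2m/g=\eps$.
\end{proof}

\subsection{Proof of Soundness (Theorem~\ref{thm:sound})}

\begin{lemma}\label{lem:grad}
If $\Gamma$ is not $4$-colorable and $P$ has degree at most $d$, then
\[
\Pr\big[\,|\ip{\nabla P(\nu),u}|>\tfrac14|P(\nu)|\,\big]\le4(J+1)^2\eta_1 .
\]
\end{lemma}

\begin{proof}
Draw two more independent rounds $Mj'z'$ and $Mjz$. Apply Theorem~\ref{thm:stab} to $S=\nu+Mj'z'$ and $S'=\nu+Mjz$. For each $i$, the event $(j',j)=(0,i)$ has probability $(J+1)^{-2}$ and is independent of $(\nu,z)$. These events are disjoint, so
\[
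\sum_{i=0}^J\Pr_{\nu,z}\big[\,|P(\nu+Miz)|>2|P(\nu)|\,\big]\le(J+1)^2\eta_1 .
\]
If none of the events in this sum occurs, then Lemma~\ref{lem:grid}, applied to $t\mapsto P(\nu+Mtz)$, gives $M|\ip{\nabla P(\nu),z}|\le4|P(\nu)|$. Since $M=32L$,
\begin{equation}\label{eq:fresh}
\Pr_{\nu,z}\Big[\,|\ip{\nabla P(\nu),z}|>\frac{|P(\nu)|}{8L}\,\Big]\le(J+1)^2\eta_1 .
\end{equation}
Now fix any $\nu$ with $|\ip{\nabla P(\nu),u}|>\frac14|P(\nu)|$. By Lemma~\ref{lem:linear} with $w=\nabla P(\nu)$, the event in \eqref{eq:fresh} has probability at least $1/4$ over $z$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Let $q(t)=P(\nu+tu)$ and $B=\max_{[0,1]}|q|$. Apply Lemma~\ref{lem:grad} to each polynomial $y\mapsto P(y+(i/J)u)$, for $i=0,\dots,J$. Except with probability $4(J+1)^3\eta_1=\eps/2$, we have $|q'(i/J)|\le B/4$ for all $i$.

In that case Lemma~\ref{lem:grid}, applied to $t\mapsto q'(t/J)$, gives $|q'|\le B/2$ on $[0,1]$. Hence $|q|\ge B/2$ on $[0,1]$. So $q$ is identically zero or has no zero in $[0,1]$, and either way $\pos(q(0))=\pos(q(1))$.
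\end{proof}

\section{Reduction over the Hypercube}\label{sec:cube}

\subsection{Encoding Integers by Bits}

Set
\[
T=4NY^2,\qquad \eta_2=\frac{\eps}{8T},\qquad K=K_0(d,\eta_2),
\]
and let $U$ be the least power of two that is at least $4N(K+2Y)^2/\eps$.

Each arc $a$ receives a block of $U$ coordinates. A \emph{token} of this block is a uniformly random standard basis vector supported on it. For each block, independently draw $K$ \emph{base tokens} and $2Y$ \emph{pool tokens} $v_{a,1},\dots,v_{a,2Y}$. Let $\omega$ denote all the tokens, and let $x_*$ be the sum of all base tokens. For $y\in\{-Y,\dots,Y\}^N$, define
\[
x_\omega(y)=x_*+\sum_a\sum_{i=1}^{Y+y_a}v_{a,i}.
\]
The entries of block $a$ add up to $K+Y+y_a$. The vector is Boolean if all tokens are distinct. We allow repeated tokens in the next lemma, where $p$ is evaluated as a polynomial on $\R^{NU}$. The lemma uses nothing about the test of Section~\ref{sec:test} except the range of $y$.

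\begin{lemma}[transfer]\label{lem:transfer}
Let $p$ have degree at most $d$. For each $\omega$ there is a polynomial $P_\omega$ of degree at most $d$ on $\R^N$ such that, for every fixed $y\in\{-Y,\dots,Y\}^N$,
\[
\Pr_\omega\big[\pos(p(x_\omega(y)))\ne\pos(P_\omega(y))\big]\le\eps/8 .
\]
\end{lemma}

\begin{proof}
Let $P_\omega(y)$ be the average of
\begin{equation}\label{eq:slice}
p\Big(x_*+\sum_a\sum_{i\in I_a}v_{a,i}\Big)
\end{equation}
over all choices of sets $I_a\subseteq[2Y]$ with $|I_a|=Y+y_a$. This is the symmetrization of Minsky and Papert~\cite{MP}. The expression \eqref{eq:slice} is a multilinear polynomial of degree at most $d$ in the indicators of the events $i\in I_a$. A product of $c$ distinct indicators of block $a$ has average $\binom{Y+y_a}{c}/\binom{2Y}{c}$, and different blocks are independent. So $P_\omega$ is a polynomial of degree at most $d$.

Fix $y$ and write $x=x_\omega(y)$. It suffices to show that, except with probability $\eps/8$, every value \eqref{eq:slice} lies within $|p(x)|/2$ of $p(x)$.

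A \emph{swap} is a triple $(a,i,i')$ with $i\le Y+y_a<i'\le 2Y$. Its \emph{step} is the vector $v_{a,i'}-v_{a,i}$. A \emph{matching} is a set of swaps in which no pair (block, index) occurs twice. Every point in \eqref{eq:slice} is obtained from $x$ by adding the steps of a matching. For a matching $\mu$, let $\Delta_\mu$ be the composition of the operators $\Delta_h$ over its steps $h$.

There are at most $T$ swaps. List them in a fixed order, let $\mathcal M_t$ be the set of matchings that use only the first $t$ swaps, and put
\[
\Phi_t=\sum_{\mu\in\mathcal M_t}T^{|\mu|}\big(\Delta_\mu p(x)\big)^2 .
\]
Thus $\Phi_0=p(x)^2$. Let swap $t$ be $(a,i,i')$, with step $h$. Let $F$ be the polynomial map with components $T^{|\mu|/2}\Delta_\mu p$, where $\mu$ ranges over the matchings in $\mathcal M_{t-1}$ that involve neither $(a,i)$ nor $(a,i')$. Then
\[
\Phi_t=\Phi_{t-1}+T\,\|F(x+h)-F(x)\|^2\qquad\text{and}\qquad\|F(x)\|^2\le\Phi_{t-1}.
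\]
Condition on all tokens other than $v_{a,i}$, $v_{a,i'}$ and the base tokens of block $a$. This fixes $F$. The point $x$ is now a fixed vector plus a sum of $K+1$ i.i.d.\ tokens, and $x+h$ results from resampling one of them. By Theorem~\ref{thm:stab}, $\Phi_t\le(1+T\eta_2^2)\Phi_{t-1}$ except with probability $\eta_2$.

Take a union bound over $t$, and note that $T\eta_2\le1/4$. Except with probability $T\eta_2=\eps/8$, the final value $\Phi$ is at most $e^{1/16}p(x)^2$. Suppose this holds, and let $x'$ be $x$ plus the steps of a matching $\mu$. Then $p(x')=\sum_{\mu'\subseteq\mu}\Delta_{\mu'}p(x)$. By Cauchy--Schwarz,
\[
|p(x')-p(x)|^2\le\big(\Phi-p(x)^2\big)\sum_{\mu'\subseteq\mu}T^{-|\mu'|}
\le(e^{1/16}-1)\,e\,p(x)^2\le\tfrac14\,p(x)^2 .\qedhere
\]
\end{proof}

\subsection{The Reduction}

\begin{center}
\fbox{\parbox{5.8in}{
\begin{enumerate}\itemsep=0ex
\item Draw $(y^0,y^1)$ from the integer test, and draw $\omega$ independently.
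\item If two tokens coincide, replace $\omega$ by a fixed choice of distinct tokens.
\item For $b\in\bits$, output $x^b$, which is $x_\omega(y^b)$ followed by $NU$ coordinates equal to $1$.
\end{enumerate}}}
\end{center}

\begin{theorem}\label{thm:red}
A circuit sampling the pair of Boolean vectors $(x^0,x^1)$ can be constructed in time polynomial in $|\Gamma|$, $d$ and $1/\eps$. It has the following properties.
\begin{itemize}\itemsep=0ex
\item \textsc{Completeness:} If $\Gamma$ is $4$-colorable, some majority $f$ has $f(x^1)=1$ always and $\Pr[f(x^0)=1]\le\eps$.
\item \textsc{Soundness:} Otherwise, every PTF $h$ of degree at most $d$ has $\Pr[h(x^0)\ne h(x^1)]\le\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
The parameters were chosen in the order $J,m,g,L,M,Y,T,K,U$. Each is bounded by a polynomial in $|\Gamma|$, $d$, $1/\eps$ and the preceding ones. Since $1/\rho$, $J+1$ and $U$ are powers of two, the sampling can be done exactly with fair bits.

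For completeness, take $\Pi$ from Theorem~\ref{thm:comp}. Its blocks contain $n_1=|\Pi|U$ variables. In $x^b$, exactly $\theta+\sum_{a\in\Pi}y^b_a$ of them equal $1$, where $\theta=|\Pi|(K+Y)$. Add $n_1-2\theta-1$ of the constant coordinates; this number lies between $0$ and $NU$. The resulting set has odd size $2(n_1-\theta)-1$. Its majority is $1$ exactly when $\sum_{a\in\Pi}y^b_a\ge1$.

For soundness, substitute the constant coordinates and write $h=\pos(p)$. Step 2 changes $\omega$ with probability at most $N(K+2Y)^2/(2U)\le\eps/8$. Consider the experiment without this step. The tokens are independent of $(y^0,y^1)$. Conditioning on $(y^0,y^1)$, Lemma~\ref{lem:transfer} gives $\pos(p(x_\omega(y^b)))=\pos(P_\omega(y^b))$ for both $b$, except with probability $\eps/4$. Conditioning on $\omega$, Theorem~\ref{thm:sound} gives $\pos(P_\omega(y^0))=\pos(P_\omega(y^1))$, except with probability $\eps/2$. The three errors add up to less than $\eps$.
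\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Deciding $4$-colorability is NP-hard. Let $\ell\ge2$ be the number of vertices plus the number of edges of $\Gamma$. Apply Theorem~\ref{thm:red} with $d=\ell$ and $\eps=\ell^{-3}$. Pad with zeros so that the dimension is $n=\ell^{c}$ for an absolute integer constant $c$. Put $\delta=1/(2c)$, so that $n^\delta=\sqrt\ell$. The sampler outputs $(x^b,b)$ for a fair bit $b$.

If $\Gamma$ is $4$-colorable, some majority has agreement at least $1-\eps\ge1-n^{-\delta}$. Otherwise, a union bound gives $\Pr[h(x^0)\ne h(x^1)]\le\ell\eps$ for every $h\in\cH(\ell)$. The agreement of $h$ is then at most $\frac12+\frac12\ell^{-2}\le\frac12+\frac12n^{-\delta}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Run the learner on this distribution, and estimate the agreement of its output to within $n^{-\delta}/10$ on fresh examples. This decides $4$-colorability with bounded error. A polynomial-time learner gives $\NP\subseteq\mathrm{BPP}$, and hence $\NP=\RP$. A learner with running time $2^{n^\delta}$ decides $4$-colorability in time $2^{O(\sqrt\ell)}$, which the randomized Exponential Time Hypothesis forbids~\cite{IPZ}.

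For the second part we use the following fact~\cite{ABFR}. For any distribution on the inputs of a depth-$D$ AND/OR/NOT circuit of size $s\ge n$, and any $\alpha>0$, there are real polynomials of degree $O(\log s\cdot\log(s/\alpha))^D$ that equal the values of all its gates except with probability $\alpha$. Take $\alpha=n^{-\delta}/4$. The hypothesis then coincides, except with probability $\alpha$, with a PTF of degree $O(n^{2\delta/3})$. If $\Gamma$ is not $4$-colorable and $n$ is large, its agreement is at most $\frac12+\frac34n^{-\delta}$, so the same procedure works.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
Take $r$ independent copies of the pair above, and output $(x^b_1,\dots,x^b_r)$ with one fair bit $b$ as its class. Now $n=r\ell^c$, and $n^\delta\le\ell$ for large $\ell$.

Suppose $\Gamma$ is $4$-colorable. The intersection of the $r$ copies of $f$ differs from $b$ with probability at most $\ell^{-3r}$. So with probability $1-o(1)$, all of the learner's at most $\ell^r$ examples are classified by this intersection. With probability $2/3-o(1)$, its output therefore has agreement at least $\frac12+\ell^{-1}-\ell^{-3r}$.

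Suppose $\Gamma$ is not $4$-colorable. Change $x^0_i$ to $x^1_i$ one copy at a time. Given the other copies, a PTF is a PTF of copy $i$, so its value changes with probability at most $r\eps$ in total. Every $h\in\cH(\ell)$ thus has agreement at most $\frac12+r\ell^{-2}$. Sampling separates the two cases.

Finally, a learner for $r(n)\to\infty$ majorities that runs in time $n^{c'}$ also handles any fixed $r\ge c'/\delta$ once $n$ is large.
\end{proof}

\appendix
\section*{\Large Appendix}

\section{Proof of the Stability Principle (Theorem~\ref{thm:stab})}\label{app:stab}

The values of a polynomial can spread over far more than $K$ scales, so we cannot apply Lemma~\ref{lem:sign} to every level set and take a union bound. We argue instead that a polynomial that drops in $d+1$ directions would have a nonzero difference of order $d+1$.

\begin{lemma}\label{lem:fall}
Let $p$ be a nonnegative polynomial of degree at most $d$, and let $0<\gamma\le1/2$. Let $S=X_1+\dots+X_K$ with i.i.d.\ summands, and obtain $S'$ by resampling one of them. If $K$ exceeds a suitable fixed polynomial in $d/\gamma$, then $\Pr[p(S')<(1-\gamma)p(S)]\le\gamma$.
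\end{lemma}

\begin{proof}
Set
\[
s=\Big\lceil\frac{3d}{\gamma}\Big\rceil,\qquad
\alpha=\frac{\gamma^2}{18d},\qquad
k=\Big\lceil\Big(\frac{24\pi sd^2}{\alpha\gamma}\Big)^2\Big\rceil .
\]
Assume that $K\ge s+k$ and that $K'=\lfloor(K-1)/k\rfloor$ is at least $(24s^2d^2/\gamma)^2$.

For $i\in[s]$, let $X_i'$ be an independent copy of $X_i$, and put $h_i=X_i'-X_i$. Say that $i$ \emph{falls at} $x$ if $p(x+h_i)<(1-\gamma)p(x)$. Let $i_1<i_2<\cdots$ be the indices that fall at $S$. Define the random polynomials
\[
p_0=p,\qquad p_t=\Delta_{h_{i_t}}p_{t-1}.
\]
For $t\in[d]$ and $j\in[s]$, let $F_{t,j}$ be the polynomial map $(p_{t-1},p_t)$ if $i_t$ exists and $i_t<j$. Otherwise let it be the zero map. Let $\mathcal G$ be the event that
\begin{equation}\label{eq:dir}
\|\dir F_{t,j}(S+h_j)-\dir F_{t,j}(S)\|\le\alpha
\end{equation}
for all $t$ and $j$.

\begin{claim}\label{cl:prob}
$\Pr[\mathcal G]\ge1-2\gamma/3$.
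\end{claim}

The map $F_{t,j}$ depends on $S$, so Lemma~\ref{lem:sign}(b) does not apply to it directly. Fix $t$ and $j$. Let $B=\{j\}\cup\{s+1,\dots,s+k-1\}$. Obtain $\tilde S$ from $S$ by resampling the summands in $B$, using copies independent of everything above.

For $i<j$, condition on $X_i$ and $X_i'$. Whether $i$ falls at $x$ is then decided by a fixed PTF of degree at most $d$ in $x$. By Lemma~\ref{lem:sign}(a), the answers at $S$ and $\tilde S$ differ with probability at most $8d/\sqrt{K'}$.

Define $\tilde F$ like $F_{t,j}$, but using the indices $i<j$ that fall at $\tilde S$. Then $\tilde F=F_{t,j}$ except with probability $8sd/\sqrt{K'}$. Now condition on all the variables except $(X_i)_{i\in B}$ and $X_j'$. This fixes $\tilde F$, while $S$ is a fixed vector plus a sum of $k$ i.i.d.\ vectors. By Lemma~\ref{lem:sign}(b), $\tilde F$ violates \eqref{eq:dir} with probability at most $8\pi d/(\alpha\sqrt k)$. Summing over $t$ and $j$,
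\[
\Pr[\text{not }\mathcal G]\le sd\Big(\frac{8sd}{\sqrt{K'}}+\frac{8\pi d}{\alpha\sqrt k}\Big)\le\frac{2\gamma}{3}.
\]

\begin{claim}\label{cl:det}
If $\mathcal G$ holds, at most $d$ indices fall at $S$.
\end{claim}

Suppose $i_1,\dots,i_{d+1}$ exist. We show by induction on $t=0,\dots,d$ that $p_t(S)\ne0$ and that, for $t<l\le d+1$,
\begin{equation}\label{eq:theta}
0\le\theta_{t,l}:=\frac{p_t(S+h_{i_l})}{p_t(S)}\le(1-\gamma)e^{t\gamma/(2d)} .
\end{equation}
The right side is at most $(1-\gamma)e^{\gamma/2}\le1-\gamma/2$. The case $t=0$ holds because $p\ge0$ and each $i_l$ falls.

Let $t\ge1$. We have $p_t(S)=-(1-\theta_{t-1,t})\,p_{t-1}(S)$, with $1-\theta_{t-1,t}\in[\gamma/2,1]$. So $p_t(S)\ne0$, and both coordinates of $\dir(p_{t-1}(S),p_t(S))$ have absolute value at least $\gamma/3$. Apply \eqref{eq:dir} with $j=i_l$. Moving from $S$ to $S+h_{i_l}$ multiplies these two coordinates by factors $1+e_1$ and $1+e_2$, where $|e_1|,|e_2|\le3\alpha/\gamma=\gamma/(6d)$. Therefore
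\[
\theta_{t,l}=\theta_{t-1,l}\,\frac{1+e_2}{1+e_1},\qquad\text{and}\qquad 0<\frac{1+e_2}{1+e_1}\le e^{\gamma/(2d)} .
\]
Here we used $(1+x)/(1-x)\le e^{3x}$ for $0\le x\le1/3$. This proves \eqref{eq:theta}.

It follows that $p_{d+1}(S)=-(1-\theta_{d,d+1})\,p_d(S)\ne0$. But each difference operator lowers the degree, so $p_{d+1}$ is the zero polynomial. This contradiction proves Claim~\ref{cl:det}.

Finally, all $s$ indices are equally likely to fall at $S$. By the two claims, the expected fraction that fall is at most $d/s+2\gamma/3\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $\gamma=\eta/4$, and apply Lemma~\ref{lem:fall} to $p=\|F\|^2$, which has degree at most $2d$. The pairs $(S,S')$ and $(S',S)$ have the same law. So, except with probability $2\gamma$,
\[
(1-\gamma)\|F(S)\|^2\le\|F(S')\|^2\le(1-\gamma)^{-1}\|F(S)\|^2 .
\]
This implies $\big|\|F(S')\|-\|F(S)\|\big|\le\gamma\|F(S)\|$. If there are at least $(8\pi d/\gamma^2)^2$ summands, Lemma~\ref{lem:sign}(b) gives $\|\dir F(S')-\dir F(S)\|\le\gamma$ except with probability $\gamma$. When both bounds hold, $\|F(S')-F(S)\|\le2\gamma\|F(S)\|$. All the requirements on the number of summands are polynomial in $d/\eta$.
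\end{proof}

\section{Hardness of \textsc{Label Path} (Theorem~\ref{thm:path})}\label{app:path}

Labeled path problems are studied in~\cite{HMS}. We give a direct proof of the gap we need. Expressing a witness by one polynomial identity follows~\cite{GGPR}. Charging separately for each value of a Reed--Solomon codeword is, as we recall it, also the starting point of OpenAI's 2026 polynomial-factor hardness proof for the closest vector problem.

\paragraph{An algebraic witness.}
Let $\Gamma$ have $m\ge1$ edges. Let $\F$ be a field whose size $q\ge m$ is a power of $4$, to be fixed below. Assign distinct elements $\alpha_{vv'}\in\F$ to the edges, and put $Z(X)=\prod(X-\alpha_{vv'})$.

Let $\mathcal W$ be the set of pairs $Q=(A,H)$ of polynomials over $\F$ such that $\deg A<m$, $\deg H<2m$, and there are $c_v\in\F$ with $A(\alpha_{vv'})=c_v+c_{v'}$ for every edge. This is a vector space over $\F_2$. Linear algebra finds a basis $Q_1,\dots,Q_T$, with $1\le T\le3m\log_2q$. For $Q\in\mathcal W$, define
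\[
R_Q=A^3+1+HZ,\qquad\text{so that }\deg R_Q<3m .
\]
Then $\Gamma$ is $4$-colorable if and only if $R_Q=0$ for some $Q\in\mathcal W$. Indeed, a proper coloring by $\F_4\subseteq\F$ gives $A(\alpha_{vv'})^3=1$ on every edge, and we take $H=(A^3+1)/Z$. Conversely, if $R_Q=0$, then $c_v+c_{v'}\in\F_4\setminus\{0\}$ on every edge. Applying an $\F_2$-linear projection of $\F$ onto $\F_4$ to the values $c_v$ gives a proper coloring.

Put
\[
\kappa=g(T+1),\qquad\gamma=\frac1{8\kappa T},\qquad n_0=\frac{2\kappa}{\gamma}=16\kappa^2T .
\]
Choose $q$ so that $q\ge12mn_0^2$. Since $T\le3m\log_2q$, some $q$ polynomial in $m$ and $g$ works. Let $k=(T+1)q$.

\paragraph{The instance.}
The labels are the pairs $(\lambda,\sigma)\in\F\times\F^2$. For each $(\lambda,\mu)\in\F^2$, build a graph $G_{\lambda\mu}$ on the vertex set $\F^2\times\F^2$.
\begin{itemize}\itemsep=0ex
\item The vertex $(\sigma,\tau)$ carries the labels $(\lambda,\sigma)$ and $(\mu,\tau)$.
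\item It is adjacent to $(\sigma+Q_i(\lambda),\tau+Q_i(\mu))$ for each $i\in[T]$. Loops are omitted.
\item The \emph{entrance} is the zero vertex. A vertex $((a,h),\tau)$ is an \emph{exit} if $a^3+1+hZ(\lambda)=0$.
\end{itemize}
Arrange these $q^2$ graphs in a row, and join all exits of each graph to the entrance of the next. Let $\src$ be the first entrance. Join the exits of the last graph to a new vertex $\snk$ with no labels. Each entrance separates the earlier graphs from the rest of the instance. So a simple $\src$--$\snk$ path contains an entrance-to-exit path inside every $G_{\lambda\mu}$.

\paragraph{Completeness:}
Suppose $R_Q=0$. Write $Q$ as a sum of distinct basis elements, and consider the at most $T+1$ partial sums $Q'$, starting from $0$. In every $G_{\lambda\mu}$, the vertices $(Q'(\lambda),Q'(\mu))$ lead from the entrance to an exit. All their labels have the form $(\lambda,Q'(\lambda))$ with $\lambda\in\F$. Hence some $\src$--$\snk$ path uses at most $(T+1)q=k$ labels.

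\paragraph{Soundness:}
Suppose $R_Q\ne0$ for all $Q\in\mathcal W$, and let $B$ be a set of at most $gk=\kappa q$ labels. We find a graph $G_{\lambda\mu}$ that cannot be crossed using only labels in $B$. For $Q\in\mathcal W$, put
\[
\Lambda(Q)=\{\lambda\in\F:(\lambda,Q(\lambda))\in B\}.
\]
Call $Q$ \emph{popular} if $|\Lambda(Q)|\ge\gamma q$.

There are fewer than $n_0$ popular elements. To see this, note that distinct elements of $\mathcal W$ agree at fewer than $2m$ points. By inclusion--exclusion, $n_0$ popular elements would force
\[
|B|\ge n_0\gamma q-\binom{n_0}{2}\cdot2m\ge2\kappa q-mn_0^2>\kappa q .
\]
Call an unpopular element a \emph{boundary} element if it is $0$ or has the form $Q+Q_i$ with $Q$ popular. There are at most $n_0T$ boundary elements.

Choose $\lambda$ and $\mu$ independently and uniformly. The probability that some boundary element $Q$ has both $\lambda,\mu\in\Lambda(Q)$ is at most $n_0T\gamma^2=1/4$. The probability that some popular $Q$ has $R_Q(\lambda)=0$ is at most $3mn_0/q\le1/4$. Fix $(\lambda,\mu)$ for which neither event occurs.

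Consider a path in $G_{\lambda\mu}$ that starts at the entrance and uses only labels in $B$. Its vertices can be written as $(Q^{(j)}(\lambda),Q^{(j)}(\mu))$, where $Q^{(0)}=0$ and consecutive elements differ by a basis element. Each $\Lambda(Q^{(j)})$ contains both $\lambda$ and $\mu$, so no $Q^{(j)}$ is a boundary element. By induction on $j$, every $Q^{(j)}$ is popular. Hence $R_{Q^{(j)}}(\lambda)\ne0$ for all $j$, and the path never reaches an exit. This proves Theorem~\ref{thm:path}. \qed

\end{document}
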